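\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\src}{\mathsf{src}}
\newcommand{\tgt}{\mathsf{tgt}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\dev}{\mathsf{dev}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\EXPTIME}{\textsf{EXPTIME}}
\newcommand{\EXPSPACE}{\textsf{EXPSPACE}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\calH}{\mathcal{H}}

\title{Subgame-perfect equilibria in dynamic network\\ congestion games: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a dynamic network congestion game, $n$ players travel from a common source to a common target, choosing one edge per round. The price of an edge depends on how many players cross it in that round. Bertrand, Markey, Sadhukhan and Sankur proved that, with $n$ written in binary, the existence of a pure subgame-perfect equilibrium with constrained costs is decidable in 2\EXPSPACE, and that a witness can be computed in triply-exponential time.

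We give a short, self-contained proof of this theorem, which also saves one exponential: the problem is in \EXPSPACE, and a witness can be computed in doubly-exponential time. In place of their nested fixed-point computation, we use a single table of punishment costs. Its entries are bounded from the outset, it has exponential size because the players are interchangeable, and it is verified by graph reachability. The same method recovers their \EXPSPACE{} bound for Nash equilibria.
\end{abstract}

\section{Introduction}

Congestion games describe agents who compete for resources that become more expensive as more agents use them. When the resources are the edges of a graph and each agent needs a route, they are called network congestion games (NCGs). Rosenthal~\cite{Ros73} showed that they always have pure Nash equilibria. In his model, a player commits to a whole route at once and shares each edge with everybody whose route contains it.

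\paragraph{Dynamic network congestion games.}
Later models let congestion depend on the time at which an edge is used~\cite{HMRT11}, or let players pick their resources one after another~\cite{AHK20}. The \emph{dynamic NCGs} of Bertrand, Markey, Sadhukhan and Sankur~\cite{BMSS20} have both features. Players advance in synchronous rounds, see each other's past moves, and congest an edge only by crossing it together. The network may contain cycles, including cycles of cost zero. As the number of players is written in binary, the game has doubly-exponentially many configurations.

\paragraph{Standard solution concepts.}
A profile of strategies is a \emph{Nash equilibrium} (NE) if nobody gains by changing strategy alone. An NE may rest on threats that the players would not want to carry out. A \emph{subgame-perfect equilibrium} (SPE) excludes this, by remaining an NE after every history. The main theorem of~\cite{BMSS20} is that the existence of an SPE, possibly with constraints on the social and individual costs, can be decided in 2\EXPSPACE, with a witness computable in triply-exponential time. We know of no later improvement.

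\paragraph{Our contributions.}
We prove this theorem, in the same model, with the better bounds \EXPSPACE{} and doubly-exponential time (Theorem~\ref{thm:main}). The proof looks at one quantity: the largest cost $p^*_i(c)$ that Player~$i$ pays in an SPE starting from configuration~$c$. Three observations suffice.
\begin{itemize}
\item It is at most the cost of following a simple path to the target under full congestion.
\item It depends only on the position of Player~$i$ and on the number of players in each state. The whole table $p^*$ thus has exponential size.
\item It need not be computed. Any table whose punishments can be carried out, by plays that the same table protects against deviations, yields an SPE. This condition is a family of reachability questions, so we can simply try all tables.
\end{itemize}
The only outside result we use is Savitch's theorem. Section~\ref{sec:ne} obtains the \EXPSPACE{} bound of~\cite{BMSS20} for constrained NEs by changing the condition on the table. We do not revisit their results on social optima or on the existence of NEs.

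\paragraph{Comparison with related work.}
The proof in~\cite[Section~5 and Appendix~C]{BMSS20} adapts the algorithm of Brihaye, Bruy\`ere, Goeminne, Raskin and van den Bogaard~\cite{BBGRB19} for turn-based reachability games. It splits the configurations into layers according to the number of players who have arrived. In each layer, it iterates a labelling of the transitions, starting from~$+\infty$. This calls for infinite counter graphs, a criterion for unbounded suprema, a bound on the number of iterations, and a doubly-exponential estimate of the intermediate labels. These steps take up most of that proof, and none of them is needed here.

Our ingredients have precedents. From~\cite{BMSS20} we keep the model, the notion of a consistent play, and the bound $|V|\cdot\kappa$ on equilibrium costs. The graph in our algorithm is a finite variant of their counter graph, and they already exploit symmetry to compute zero-sum values for NEs. Answering each deviation with the deviator's worst equilibrium is Abreu's \emph{optimal penal code} for repeated games~\cite{Abr88}. For turn-based games on graphs, the same idea appears in the symbolic witnesses of~\cite{BBGR18}, which contain one play per player and vertex. Checking a guessed labelling instead of iterating is how Brice, Raskin and van den Bogaard treat parity games~\cite{BRB22}, and Brice~\cite{Bri26} characterizes weak SPEs of turn-based games by fixed points of a one-step operator. Our contribution is to show that a bounded, symmetric certificate of this kind replaces the whole iterative analysis of dynamic NCGs. The later work~\cite{GMS22} on timed NCGs concerns NEs and social optima.

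\section{Preliminaries}

\subsection{Dynamic network congestion games}

An \emph{arena} is a finite directed graph $(V,E)$ with two distinguished states $\src$ and $\tgt$. Each edge~$e$ carries a non-decreasing, piecewise-affine function $f_e\colon\bbN\to\bbN$, given by finitely many breakpoints and coefficients in binary. The state $\tgt$ is reachable from every state, and its only outgoing edge is a loop of cost zero. A \emph{dynamic NCG} consists of an arena and a number $n\geq1$ of players, in binary. We set
\[
[n]=\{1,\dots,n\},\qquad \kappa=\max_{e\in E}f_e(n),\qquad Y=|V|\cdot\kappa .
\]
Throughout, ``exponential'' means at most $2^{N^{O(1)}}$, where $N$ is the size of the input. Both $n$ and $Y$ are exponential.

\paragraph{Semantics as a concurrent game.}
A \emph{configuration} is a map $c\colon[n]\to V$. Its \emph{Parikh image} $\bar c\in\{0,\dots,n\}^V$ counts the players in each state. In $c_\src$ all players are at $\src$, and in $c_\tgt$ all are at $\tgt$. We call $d$ a \emph{successor} of~$c$, and write $c\Rightarrow d$, if $(c(i),d(i))\in E$ for all~$i$. In this step, Player~$i$ pays $\cost_i(c,d)=f_e(\ell)\leq\kappa$, where $e=(c(i),d(i))$ and $\ell$ is the number of players who take~$e$. For $c\Rightarrow c'$, the steps that Player~$i$ can bring about alone lead to the set
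\[
\dev_i(c,c')=\{d \mid c\Rightarrow d \text{ and } d(j)=c'(j)\text{ for all }j\neq i\},
\]
which contains $c'$ itself. Let $C$ be the set of configurations reachable from $c_\src$. It contains $c_\tgt$, and it is closed under taking successors and under renaming the players.

A \emph{history} is a non-empty finite path for $\Rightarrow$ in~$C$, and a \emph{play} is an infinite one. We write $\last(h)$ for the last configuration of a history~$h$, and $hd$ for $h$ extended by~$d$. For a play $\rho=c_0c_1\cdots$, we write $\rho_{\geq k}=c_kc_{k+1}\cdots$. We let $\cost_i(\rho)=\sum_k\cost_i(c_k,c_{k+1})$ if Player~$i$ reaches $\tgt$ along~$\rho$, and $\cost_i(\rho)=+\infty$ otherwise. The \emph{cost vector} of $\rho$ is $(\cost_i(\rho))_{i\in[n]}$, and the sum of its entries is the \emph{social cost}.

Strategies are pure. A \emph{profile from $c$} is a function $\sigma$ that maps each history $h$ starting in~$c$ to a successor of $\last(h)$. The \emph{strategy} of Player~$i$ is the component $h\mapsto\sigma(h)(i)$. Following $\sigma$ from~$c$ produces a play, its \emph{outcome}, whose costs we denote by $\cost_i(\sigma)$. The \emph{residual} $\sigma^h$ is the profile from $\last(h)$ that plays as $\sigma$ does after~$h$.

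\subsection{Equilibria}

A profile is an \emph{NE} if no player can lower their cost by changing only their own strategy. A profile $\sigma$ from $c$ is an \emph{SPE} if $\sigma^h$ is an NE for every history $h$ starting in~$c$. Residuals of SPEs are therefore SPEs. A player who follows a simple path to $\tgt$ pays at most~$Y$, whatever the others do. Hence \emph{in an NE from any configuration, every player pays at most~$Y$}.

A \emph{linear form} is a combination, with binary integer coefficients, of the social cost and of some individual costs. A \emph{constraint} is a Boolean combination of comparisons between linear forms and integers. The \emph{constrained SPE problem} asks, given a dynamic NCG and a constraint, whether some SPE from $c_\src$ satisfies the constraint. The trivial constraint gives the plain existence problem. The \emph{constrained NE problem} is defined likewise.

We rule out profitable deviations with the usual telescoping sum.

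\begin{lemma}\label{lem:sum}
Let $\sigma$ be a profile and $i$ a player. Let $u$ map the histories on which $\sigma$ is defined to~$\bbN$. Suppose that for each such history $h$, with $c=\last(h)$, we have $u(h)=0$ if $c(i)=\tgt$, and
\[
u(h)\leq\cost_i(c,d)+u(hd)\qquad\text{for all } d\in\dev_i(c,\sigma(h)).
\]
Then, for every $h$, any strategy of Player~$i$ costs at least $u(h)$ when the others follow $\sigma^h$.
\end{lemma}

\begin{proof}
A strategy that does not reach $\tgt$ costs $+\infty$. If it reaches $\tgt$ after $m$ steps, add up the $m$ inequalities given by these steps. The last value of $u$ is~$0$.
\end{proof}

\section{Subgame-perfect equilibria}\label{sec:spe}

\paragraph{Characterization of outcomes of SPEs.}
A \emph{table} $p$ assigns a number $p_i(c)\in\{0,\dots,Y\}$ to each player $i$ and each $c\in C$. It is read as a threat: after deviating to~$c$, Player~$i$ will have to pay at least $p_i(c)$ more. The table is \emph{symmetric} if $p_i(c)$ depends only on the pair $(c(i),\bar c)$.

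\begin{definition}\label{def:credible}
A play $\rho=c_0c_1\cdots$ is \emph{$p$-consistent} if
\begin{equation}\label{eq:cons}
\cost_i(\rho_{\geq k})\leq\cost_i(c_k,d)+p_i(d)
\qquad\text{for all } k\geq0,\ i\in[n],\ d\in\dev_i(c_k,c_{k+1}).
\end{equation}
The table $p$ is \emph{credible} if, for all $i\in[n]$ and $c\in C$, there is a $p$-consistent play $\pi_{i,c}$ from $c$ with $\cost_i(\pi_{i,c})\geq p_i(c)$.
\end{definition}

Suffixes of $p$-consistent plays are $p$-consistent. Taking $d=c_{k+1}$ in~\eqref{eq:cons} shows that their costs are at most $\kappa+Y\leq2Y$. In particular, every $p$-consistent play reaches $c_\tgt$.

\begin{theorem}\label{thm:char}
A play from $c_\src$ is the outcome of an SPE if and only if it is $p$-consistent for some credible symmetric table~$p$.
\end{theorem}

\begin{proof}
Suppose that there is an SPE from $c_\src$. Its residuals provide an SPE from every $c\in C$. Since their costs are integers between $0$ and~$Y$, we obtain a table by setting
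\[
p^*_i(c)=\max\{\cost_i(\sigma)\mid\sigma\text{ is an SPE from }c\}.
\]
If $(c(i),\bar c)=(d(j),\bar d)$, some renaming of the players turns $i$ into $j$ and $c$ into~$d$. Renaming maps SPEs to SPEs, so $p^*$ is symmetric.

Let $\sigma$ be an SPE from any configuration of~$C$, with outcome $\rho=c_0c_1\cdots$. After $h=c_0\cdots c_k$, Player~$i$ can move the game to any $d\in\dev_i(c_k,c_{k+1})$ and then return to~$\sigma$. As $\sigma^h$ is an NE and $\sigma^{hd}$ is an SPE from~$d$,
\[
\cost_i(\rho_{\geq k})\leq\cost_i(c_k,d)+\cost_i(\sigma^{hd})\leq\cost_i(c_k,d)+p^*_i(d).
\]
So all SPE outcomes are $p^*$-consistent. This includes those that attain the maxima defining~$p^*$, so $p^*$ is credible.

Conversely, let $p$ be credible, with plays $\pi_{i,c}$ as in Definition~\ref{def:credible}, and let $\rho$ be a $p$-consistent play from $c_\src$. To each history $h$ from $c_\src$ we attach a \emph{plan} $P(h)$, which is a $p$-consistent play from $\last(h)$. We start with $P(c_\src)=\rho$. If $P(h)=c\,c'\cdots$, we set $\sigma(h)=c'$ and, for each successor $d$ of~$c$,
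\[
P(hd)=
\begin{cases}
P(h)_{\geq1}&\text{if }d=c',\\
\pi_{j,d}&\text{otherwise, where $j$ is the least player with }d(j)\neq c'(j).
\end{cases}
\]
The outcome of $\sigma^h$ is then $P(h)$, and the outcome of $\sigma$ is~$\rho$.

Fix a player $i$ and let $u(h)=\cost_i(P(h))$, which is $0$ once Player~$i$ is at $\tgt$. With $c$ and $c'$ as above, let $d\in\dev_i(c,c')$. If $d=c'$, then $u(h)=\cost_i(c,d)+u(hd)$. Otherwise $P(hd)=\pi_{i,d}$, and the consistency of $P(h)$ gives
\[
u(h)\leq\cost_i(c,d)+p_i(d)\leq\cost_i(c,d)+u(hd).
\]
By Lemma~\ref{lem:sum}, Player~$i$ cannot pay less than $u(h)=\cost_i(\sigma^h)$ against $\sigma^h$. Hence $\sigma$ is an SPE.
\end{proof}

\paragraph{Algorithm.}
To find consistent plays, we label each configuration with what the players have yet to pay. Let $\calH_p$ be the graph with vertex set $C\times\{0,\dots,2Y\}^n$ that has an edge from $(c,x)$ to $(c',x')$ when $c\Rightarrow c'$ and, for every player~$i$,
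\[
x_i=\cost_i(c,c')+x'_i
\qquad\text{and}\qquad
x_i\leq\cost_i(c,d)+p_i(d)\ \text{ for all }d\in\dev_i(c,c').
\]
A vertex is \emph{good} if it has a path to $(c_\tgt,\vec0)$.

\begin{lemma}\label{lem:graph}
There is a $p$-consistent play from $c$ with cost vector $x$ if and only if $(c,x)$ is a good vertex of~$\calH_p$.
\end{lemma}

\begin{proof}
Given such a play $\rho$, label its $k$-th configuration with the cost vector of $\rho_{\geq k}$. This is a path of $\calH_p$, and it reaches $(c_\tgt,\vec0)$. Conversely, take a path from $(c,x)$ to $(c_\tgt,\vec0)$, and extend its configurations to a play by staying in $c_\tgt$. By backward induction, the labels are the cost vectors of the suffixes of this play. The edge condition is then~\eqref{eq:cons}, which also holds trivially once $c_\tgt$ is reached.
\end{proof}

We use Savitch's theorem~\cite{Sav70} in the following form. In a directed graph whose vertices are encoded on $s$ bits and whose edges can be tested in space~$t$, reachability can be decided in space $O(s^2+t)$.

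\begin{theorem}\label{thm:main}
In dynamic NCGs, the constrained SPE problem is in \EXPSPACE. The least and greatest values of a linear form over the SPEs that satisfy a constraint can be computed in exponential space. When such SPEs exist, a finite-memory one, optimal for the form if desired, can be computed in doubly-exponential time.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:char} and Lemma~\ref{lem:graph}, $x$ is the cost vector of an SPE from $c_\src$ if and only if there is a symmetric table $p$ such that
\begin{itemize}
\item[(a)] for all $i\in[n]$ and $c\in C$, the graph $\calH_p$ has a good vertex $(c,y)$ with $y_i\geq p_i(c)$;
\item[(b)] the vertex $(c_\src,x)$ of $\calH_p$ is good.
\end{itemize}
The algorithm runs through all symmetric tables $p$ and all $x\in\{0,\dots,Y\}^n$. It tests (a), (b) and the constraint, and it remembers the best and worst vectors that pass.

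A symmetric table is stored as an array of $|V|\cdot(n+1)^{|V|}$ numbers bounded by~$Y$. A vertex of $\calH_p$ consists of $n$ states and $n$ numbers bounded by~$2Y$. Both take exponentially many bits. Membership in $C$ is a reachability question on configurations, so Savitch's theorem decides it in exponential space. The edges of $\calH_p$ can then be tested in exponential space, and a second use of Savitch's theorem tests goodness. All loops reuse their space, so the algorithm runs in exponential space.

To obtain a witness, we build $C$ and each $\calH_p$ explicitly and use breadth-first search. There are doubly-exponentially many tables, and each graph has doubly-exponential size, so this takes doubly-exponential time. For a successful pair $(p,x)$, the search returns paths describing the plays $\rho$ and $\pi_{i,c}$. The SPE built from them in the proof of Theorem~\ref{thm:char} only has to remember its current plan, which is one of their doubly-exponentially many suffixes.
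\end{proof}

Taking the social cost as the linear form gives the best and worst SPEs.

\begin{remark}
Cycles of cost zero are handled by the requirement that a good vertex reach $(c_\tgt,\vec0)$. Asking only for an infinite path would be wrong. Take one player, a free loop on $\src$, and an edge of cost~$1$ to $\tgt$. Then $(c_\src,\vec0)$ has a loop in every $\calH_p$, although no play has cost~$0$.
\end{remark}

\begin{remark}
In \emph{asymmetric} games the input lists a source and a target for each player, and~\cite{BMSS20} states an \EXPSPACE{} bound. Assume, as above, that each player's target is reachable from every state, and that a player who reaches it stays there for free. Theorem~\ref{thm:char} and Lemma~\ref{lem:graph} then hold with the same proofs, once the word ``symmetric'' is dropped. Since $n$ is now at most the size of the input, all tables and all graphs $\calH_p$ have exponential size, and the \EXPSPACE{} bound follows.

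In fact, the problem is then in \EXPTIME. Start from the constant table~$Y$. While some pair $(i,c)$ violates~(a), decrease $p_i(c)$ by one, and reject if it becomes negative. If an SPE exists, the inequality $p\geq p^*$ is preserved: it makes all SPE outcomes $p$-consistent, so a violating pair has $p_i(c)>p^*_i(c)$. After exponentially many rounds, either we have correctly rejected, or $p$ is credible and (b) describes exactly the cost vectors of SPEs.
\end{remark}

\section{Nash equilibria}\label{sec:ne}

\paragraph{Characterization of outcomes of NEs.}
For NEs, a threat only has to be feasible. Call a table $p$ \emph{enforceable} if $p_i(c)=0$ whenever $c(i)=\tgt$, and if for all $i\in[n]$ and $c\in C$ there is a successor $s_i(c)$ of $c$ with
\[
p_i(c)\leq\cost_i(c,d)+p_i(d)\qquad\text{for all }d\in\dev_i(c,s_i(c)).
\]

\begin{lemma}\label{lem:ne}
A play from $c_\src$ is the outcome of an NE if and only if it is $p$-consistent for some enforceable symmetric table~$p$.
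\end{lemma}

\begin{proof}
For a profile $\tau$, let $\beta_i(\tau)\leq Y$ be the least cost that Player~$i$ can achieve while the others follow~$\tau$. Let $p_i(c)$ be the maximum of $\beta_i(\tau)$ over all profiles $\tau$ from~$c$. This table is symmetric, and it vanishes when $c(i)=\tgt$. For any $\tau$ from~$c$, Player~$i$ can move the game to $d\in\dev_i(c,\tau(c))$ and then respond optimally, so
\begin{equation}\label{eq:br}
\beta_i(\tau)\leq\cost_i(c,d)+\beta_i(\tau^{cd})\leq\cost_i(c,d)+p_i(d).
\end{equation}
Choosing $\tau$ with $\beta_i(\tau)=p_i(c)$ shows that $p$ is enforceable, with $s_i(c)=\tau(c)$. Now let $\sigma$ be an NE with outcome $\rho=c_0c_1\cdots$, and let $\tau=\sigma^{c_0\cdots c_k}$. Then $\beta_i(\tau)=\cost_i(\rho_{\geq k})$, since otherwise Player~$i$ would gain by deviating after $k$ steps. So~\eqref{eq:br} gives~\eqref{eq:cons}.

Conversely, let $p$ be enforceable and let $\rho=c_0c_1\cdots$ be $p$-consistent. The players follow~$\rho$. At the first departure from~$\rho$, they pick the least player $j$ who deviated, and from then on they move from each $c$ to $s_j(c)$. Suppose that Player~$i$ alone deviates, leaving $\rho$ by a step $c_k\Rightarrow d$. Then $j=i$ and $d\in\dev_i(c_k,c_{k+1})$. Apply Lemma~\ref{lem:sum} to the profile $h\mapsto s_i(\last(h))$ from~$d$, with $u(h)=p_i(\last(h))$. It shows that Player~$i$ pays at least $p_i(d)$ from $d$ on. By~\eqref{eq:cons}, the deviation is not profitable.
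\end{proof}

\paragraph{Algorithm.}
Enforceability is tested in exponential space, or in doubly-exponential time, by running through all players and all pairs of configurations. We substitute this test for~(a) in the proof of Theorem~\ref{thm:main}. A witness consists of the play $\rho$ and the maps~$s_i$. This recovers the bounds of~\cite[Section~4.2]{BMSS20}.

\begin{corollary}
In dynamic NCGs, the constrained NE problem is in \EXPSPACE, and a witness can be computed in doubly-exponential time.
\end{corollary}

\section{Conclusion and future works}

One bounded, symmetric table of punishment costs certifies the outcomes of SPEs in a dynamic NCG. This gives a short proof of decidability, and it brings the upper bound for SPEs down to the one known for NEs. We have proved no lower bound, and we leave open whether either problem is \EXPSPACE-hard. It would also be interesting to describe how the table $p^*$ varies with the number of players.

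\end{document}
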